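# Sharp limits on the error and band width of log-normal seismic fragility curve estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seismic fragility curves are often estimated from a few binary observations through the log-normal model. Competing priors for this model have been ranked by two metrics: the integrated quadratic error of the curve and the integrated squared width of its uncertainty band. This paper determines how small these metrics can be made, in expectation and in the worst case over all log-normal curves, when the model is correct and the $k$ observations are independent. Let $p$ be the distribution of the intensity measure and $\nu$ the finite measure against which errors are integrated. The smallest error is within universal constant factors of $\sup_I \nu(I)/(1+kp(I))$, where $I$ ranges over intervals. The same formula holds for bands with valid frequentist coverage, with an upper constant that depends on the level. No regularity of $p$ or $\nu$ is needed, and no logarithm of $k$ is lost. The lower bounds apply to every prior. The upper bounds are attained by a procedure that uses neither $p$ nor $\nu$ and remains defined on degenerate samples. For a log-normal intensity measure and the Lebesgue measure on $(0,A_{\max}]$, we find the exact asymptotic constants. Both optimal values then decay more slowly than any power of $k$, and the optimal error is asymptotically the same as if the curve were only known to be nondecreasing.

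## 1. Introduction

In seismic probabilistic risk assessment, the vulnerability of a component is summarized by its fragility curve. This curve gives the probability of failure at each value of an intensity measure (IM) of the ground motion [1]. Tests and field surveys usually record only whether the component failed, and they are few. For this reason, the curve is generally assumed to be log-normal. Its two parameters are fitted by maximum likelihood [2] or by Bayesian inference [3].

In [4], Van Biesbroeck, Gauchy, Feau and Garnier derive the Jeffreys prior of this model. They compare it with the prior of [3] and with bootstrapped maximum likelihood, using the quadratic error of the curve and the width of its uncertainty band. In their simulations, the Jeffreys prior performs best. In [5], they modify the prior so as to handle degenerate samples, and they select the seismic signals sequentially. These comparisons leave open how much any further method could gain.

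The statistical literature gives partial answers. In [6] and [7], finite-sample guarantees for binary regression are obtained for Gaussian or suitably regular covariates. In [8], Baraud and Chen allow an arbitrary covariate distribution and separated data. For a two-parameter model, their bound on the squared Hellinger risk is of order $(\log k)/k$. These results do not cover the metrics of [4], which are integrated against the Lebesgue measure rather than the IM distribution. Such a change of measure is known as covariate shift. It is studied in [9] for classification under a transfer exponent condition, and in [10] for regular parametric models with large samples.

In this paper, we identify the best worst-case value of both metrics, assuming that the log-normal model is correct. The result holds for every sample size, every IM distribution and every finite integration measure, up to factors that depend at most on the level of the band. To our knowledge, no such characterization was available. Even when errors are integrated against the IM distribution, it improves the distribution-free bound on the quadratic error from $(\log k)/k$ to the optimal order $1/k$.

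Several ingredients are classical. The lower bounds use Le Cam's two-point method [11] and Pratt's relation between the length and the coverage of an interval [12]. The upper bounds use the density power divergence of Basu et al. [13], and the control of an empirical process by local envelopes due to Alexander [14] and to Giné and Koltchinskii [15]. The main new step is Lemma 3. It shows that, for this divergence with exponent $1/2$, the envelope of a ball of log-normal curves is no larger than a constant times its radius, whatever the IM distribution.

Sections 2 and 3 present the model and the metrics. Our main results are stated in Section 4 and applied in Section 5. Section 6 concludes, and Appendix A contains the proofs.

## 2. Model for parametric log-normal seismic fragility curves

For $\theta=(\alpha,\beta)\in(0,\infty)^2$, the fragility curve is
$$
f_\theta(a)=\Phi\left(\frac{\log a-\log\alpha}{\beta}\right),\qquad a\in\mathcal A=(0,\infty),
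$$
where $\Phi$ is the standard Gaussian distribution function, with density $\phi$. We denote by $\mathcal G$ the set of these curves.

The data are $k\ge1$ independent pairs $(a_i,z_i)$. The IM $a_i$ has distribution $p$. Given $a_i$, the failure indicator $z_i$ is Bernoulli with parameter $f_\theta(a_i)$. The distribution $p$ is arbitrary and may have atoms, as happens when tests are run at a few prescribed levels.

A sample is *non-degenerate* if some failure is observed at a lower IM than some non-failure. On samples whose failures and non-failures are separated, the Jeffreys posterior is improper [4, 5].

## 3. Performance evaluation metrics

Let $\nu$ be a finite Borel measure on $\mathcal A$, and write $\|h\|_\nu^2=\int h^2\,d\nu$. In [4], $\nu$ is the Lebesgue measure on $(0,A_{\max}]$. Estimators and bands take values in $[0,1]$. They may be randomized and may depend on $p$, $\nu$ and $k$. We consider two quantities.

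- The optimal quadratic error:
$$
\mathcal E_k=\inf_{\hat f}\ \sup_\theta\ \mathbb E_\theta\|\hat f-f_\theta\|_\nu^2 .
$$
- The optimal band width, for $0<r\le1/4$:
$$
\mathcal S_k^r=\inf_{(L,U)}\ \sup_\theta\ \mathbb E_\theta\|U-L\|_\nu^2 .
$$
Here the infimum is over *valid* bands, meaning that $L\le U$ and $\mathbb P_\theta(L(a)\le f_\theta(a)\le U(a))\ge1-r$ for all $\theta$ and $a$.

A curve drawn from a posterior is a randomized estimator. Its risk is the expectation of the conditional quadratic error of [4], with the true curve as the reference. Lower bounds on $\mathcal E_k$ therefore apply to every prior, whatever convention is used when the posterior is improper.

Likewise, $\|U-L\|_\nu^2$ is the width metric of [4] when $L$ and $U$ are posterior quantiles. A credibility band whose worst-case width is below $\mathcal S^r_k$ cannot be valid.

## 4. Optimal values of the metrics

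The results are expressed through
$$
\omega_k=\omega_k(p,\nu)=\sup_I\frac{\nu(I)}{1+k\,p(I)},
$$
where $I$ ranges over all intervals of $\mathcal A$, including single points.

### 4.1. Lower bounds

**Proposition 1.** *There exists a universal constant $c>0$ such that, for all $p$, $\nu$, $k$ and $r\le1/4$,*
$$
\mathcal E_k\ge c\,\omega_k,\qquad \mathcal S_k^r\ge c\,\omega_k .
$$
*Moreover, for every interval $I$,*
$$
\mathcal E_k\ge\tfrac14\,\nu(I)\,(1-p(I))^k. \tag{1}
$$

### 4.2. Constructing an optimal procedure

For $z\in\{0,1\}$ and $q\in(0,1)$, define the score
$$
\mathsf s(z,q)=q^{3/2}+(1-q)^{3/2}-3\sqrt{q^z(1-q)^{1-z}} .
$$
This is the criterion of [13] with exponent $1/2$, which lies between the log-likelihood and least squares. For $g\in\mathcal G$ and $\lambda>0$, let
$$
\Lambda(g)=\sum_{i=1}^k\mathsf s(z_i,g(a_i)),\qquad
\mathcal C_\lambda=\Big\{g\in\mathcal G:\ \Lambda(g)<\inf_{\mathcal G}\Lambda+\lambda\Big\}.
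$$
The score is bounded, so $\mathcal C_\lambda$ is nonempty for every sample. Let $\hat f$ be any measurably chosen element of $\mathcal C_1$, and set
$$
L_\lambda(a)=\inf_{g\in\mathcal C_\lambda}g(a),\qquad U_\lambda(a)=\sup_{g\in\mathcal C_\lambda}g(a).
$$

**Proposition 2.** *There exist universal constants $C_0,C_1$ with the following property. Let $r\le1/4$ and $\lambda=C_0\log(1/r)$. For all $p$, $k$ and $\theta$,*
$$
\mathbb P_\theta(f_\theta\in\mathcal C_\lambda)\ge1-r,
$$
*and, for every finite measure $\nu$,*
$$
\mathbb E_\theta\|\hat f-f_\theta\|_\nu^2\le C_1\,\omega_k,\qquad
\mathbb E_\theta\|U_\lambda-L_\lambda\|_\nu^2\le C_1\log(1/r)\,\omega_k .
$$

Together, Propositions 1 and 2 give
$$
c\,\omega_k\le\mathcal E_k\le C_1\omega_k,\qquad c\,\omega_k\le\mathcal S_k^r\le C_1\log(1/r)\,\omega_k .
$$

### 4.3. Discussion

Proposition 1 is proved with curves that are arbitrarily close to unit steps. Proposition 2 shows that no other curves are harder to estimate, up to a constant. The step-like curves that [4] seeks to avoid as estimates thus set the limit on what any method can guarantee.

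The band of Proposition 2 covers the whole curve simultaneously, while the lower bound assumes only pointwise coverage. Simultaneous coverage therefore costs no factor that grows with $k$.

The constants in our proofs are large and have not been optimized. When $p$ is known, as it must be to compute the Jeffreys prior, the band can be calibrated without knowing $C_0$. One keeps each curve $g$ for which $\Lambda(g)-\inf\Lambda$ does not exceed its $(1-r)$-quantile under $g$. This set has coverage at least $1-r$. By Proposition 2 it is contained in $\mathcal C_{\lambda+1}$, and the proof gives the same width bound for it, up to a constant.

## 5. Applications

### 5.1. Case study 1: log-normal intensity measure

The following assumption describes the setting of [4].

**Assumption 1.** *The variable $\log a$ is Gaussian with mean $\mu$ and variance $\sigma^2>0$, and $\nu$ is the Lebesgue measure on $(0,A_{\max}]$.*

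The $1/k$-quantile of the IM is then
$$
m_k=\exp\big(\mu+\sigma\Phi^{-1}(1/k)\big)=\exp\big(-(1+o(1))\,\sigma\sqrt{2\log k}\big).
$$

**Proposition 3.** *Under Assumption 1, for fixed $r\le1/4$ and as $k\to\infty$,*
$$
\mathcal E_k\sim\frac{m_k}{4},\qquad \mathcal S_k^r\sim\Big(1-\frac{3r}{2}\Big)m_k .
$$
*The first equivalent is unchanged if the supremum defining $\mathcal E_k$ is taken over all nondecreasing curves with values in $[0,1]$.*

For this worst-case error, knowing that the curve is log-normal brings no first-order gain. The least favourable curves produce degenerate samples, which the method of [4] does not handle. The next result shows that the decay remains slower than any power of $k$ when those samples are set aside and $\beta$ is known.

**Proposition 4.** *Under Assumption 1, fix $\beta>0$ and let $N$ be the event that the sample is non-degenerate. For any estimators, as $k\to\infty$,*
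$$
\sup_{\alpha>0}\mathbb E_{(\alpha,\beta)}\big[\|\hat f-f_{(\alpha,\beta)}\|_\nu^2\,\mathbf 1_N\big]\ge\exp\Big(-(1+o(1))\sqrt{2(\sigma^2+\beta^2)\log k}\Big).
$$

This slow decay comes from small IM values. If $\nu$ is restricted to $[a_0,A_{\max}]$ with $a_0>0$, then $\omega_k$ is at most $1/k$ divided by the minimum of the IM density on that interval.

At practical sample sizes, large IM values can matter more. Take the median $1.1\ \mathrm{m/s^2}$ and $A_{\max}=12\ \mathrm{m/s^2}$ from [4], and $\sigma=0.7$ for illustration. The interval $I=(8,12]$ has $p(I)\approx0.002$, so Eq. (1) gives $\mathcal E_{100}\ge0.8$. For comparison, the constant estimate $1/2$ uses no data and has error at most $3$.

### 5.2. Case study 2: choosing the intensity measures

In simulations and laboratory tests, the IM values can be selected.

**Proposition 5.** *Let $\nu\neq0$. If the IMs are drawn independently from $\nu/\nu(\mathcal A)$, then $\omega_k=\nu(\mathcal A)/(k+1)$. If each $a_i$ is instead chosen by any rule based on the preceding observations, then every estimator has worst-case error at least $c\,\nu(\mathcal A)/k$, with $c>0$ universal.*

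For the error metric of [4], uniform sampling on $(0,A_{\max}]$ therefore replaces the order $m_k$ by $1/k$. A sequential strategy such as that of [5] can improve this worst-case value only by a constant factor.

## 6. Conclusion

When the log-normal model is correct, the best worst-case error and band width are both governed by $\omega_k$. This quantity measures how much weight the metric puts on an interval that the data explore poorly. No prior can do better than this order, and a single procedure attains it for every IM distribution and every finite weight.

These are worst-case statements. They are compatible with the ranking observed in [4] on particular structures, and with the usual $1/k$ rate at a fixed parameter. We have not determined whether the Jeffreys posterior, suitably extended to degenerate samples, attains the order $\omega_k$. We have also not determined the optimal dependence of the band width on $r$ in general.

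## Appendix A. Proofs

We use the variable $x=\log a$ and regard $p$ and $\nu$ as measures on $\mathbb R$, except where lengths on the IM axis are computed. The curves of $\mathcal G$ are then $x\mapsto\Phi(u+bx)$ with $u\in\mathbb R$ and $b>0$. We denote by $Q$ the quantile function of $p$. The constants $c,C>0$ may change from line to line, and they are universal unless otherwise stated. The curves depend continuously on $(u,b)$, so suprema over curves can be restricted to countable sets and are measurable.

### A.1. Preliminary lemmas

The first lemma transfers bounds from $p$ to $\nu$. The other two control envelopes.

**Lemma 1.** *If $h$ is the difference of two nondecreasing functions with values in $[0,1]$, then*
$$
\|h\|_\nu^2\le\omega_k\big(12+4k\|h\|_p^2\big).
$$

**Lemma 2.** *Let $M$ be a finite measure on $\mathbb R$ and $\tau(y)=\min(1,|y|)$. Let $\mathcal D$ be a nonempty set of affine functions $\delta$, each satisfying $\|\tau(\delta)\|_M\le s$. Then $\|\sup_{\delta\in\mathcal D}\tau(\delta)\|_M\le4s$.*

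For the third lemma, fix $f=\Phi(\eta)\in\mathcal G$, where $\eta$ is affine. Let $w=\min(f,1-f)$ and $M=kp$. For $g\in\mathcal G$ and $\rho>0$, define
$$
d(g)^2=\int\frac{(g-f)^2}{\sqrt{w+|g-f|}}\,dM,\qquad F_\rho(x)=\sup_{g:\ d(g)\le\rho}|g(x)-f(x)| .
$$

**Lemma 3.** *For all $p$, $k$, $f$ and $\rho$, we have $\int F_\rho^2\,dM\le C\rho^2$.*

*Proof of Lemma 1.* The function $G=h^2$ has total variation at most $4$. Set $x_j=Q(j/k)$ for $0<j<k$, with $x_0=-\infty$ and $x_k=+\infty$. Let $V_j$ be the variation of $G$ on $[x_{j-1},x_j]$. On this interval,
$$
G\le G_j:=k\int_{(j-1)/k}^{j/k}G(Q(t))\,dt+V_j,
\qquad\text{and}\qquad
\sum_jG_j\le k\int G\,dp+4 .
$$
Each open interval $(x_{j-1},x_j)$ has $p$-measure at most $1/k$, hence $\nu$-measure at most $2\omega_k$. Each point satisfies $\nu(\{x\})\le\omega_k(1+kp(\{x\}))$. Summing over the open intervals and the distinct finite points $x_j$, we obtain
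$$
\int G\,d\nu\le3\omega_k\sum_jG_j+\omega_k\,k\int G\,dp .
$$
The claim follows. ∎

*Proof of Lemma 2.* We may assume that $M\ne0$. Let $x_0$ be a median of $M$, and write $\delta(x)=\delta(x_0)+b(x-x_0)$.

We have $|\delta|\ge|\delta(x_0)|$ on one of the two closed half-lines bounded by $x_0$. Hence $\tau(\delta(x_0))\le s\sqrt{2/M(\mathbb R)}$. Since $\tau$ is even and subadditive, it follows that
$$
\|\tau(b(\cdot-x_0))\|_M\le(1+\sqrt2)s .
$$
The function $\tau(b(\cdot-x_0))$ increases with $|b|$. By monotone convergence, its supremum over $\mathcal D$ satisfies the same bound. Using subadditivity again, the envelope has norm at most $(1+2\sqrt2)s\le4s$. ∎

*Proof of Lemma 3.* Write $F=F_\rho$ and $\Delta=g-f$. We treat separately the points where $F>4w$ and the others.

*Large deviations.* Fix $t\in(0,1)$. Suppose that $f(x)\le t/2$ and $F(x)>t$. Then some $g$ with $d(g)\le\rho$ satisfies $g(x)>t$. Since $g$ is nondecreasing, we have $\Delta>t/2\ge w$ on the set
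$$
J_x=\{x'\ge x:\ f(x')\le t/2\}.
$$
On $J_x$, the integrand defining $d(g)^2$ is at least $t^{3/2}/4$. Therefore $M(J_x)\le4\rho^2t^{-3/2}$.

The sets $J_x$ are nested, and their union contains $\{F>t,\ f\le t/2\}$. This set thus obeys the same bound. The set $\{F>t,\ f\ge1-t/2\}$ is treated symmetrically, and we obtain
$$
M(F>t,\ w\le t/2)\le8\rho^2t^{-3/2}.
$$
Now $F^2=\frac83\int_{F/2}^Ft\,dt$. If $F>4w$, then $w\le t/2$ throughout this range of $t$. Consequently,
$$
\int_{\{F>4w\}}F^2\,dM\le\frac83\int_0^1t\cdot8\rho^2t^{-3/2}\,dt\le C\rho^2. \tag{A.1}
$$

*Small deviations.* For each integer $j\ge0$, let $A_j=\{j\le|\eta|<j+1\}$ and $\varepsilon_j=e^{-j^2/2}$. On $A_j$, we have $w\le\varepsilon_j/2$. Moreover, $\phi$ lies between $\phi(2)\varepsilon_je^{-2j}$ and $\varepsilon_je^j$ on $[\eta-1,\eta+1]$.

Write $g=\Phi(\eta+\delta)$, where $\delta$ is affine. By distinguishing $|\delta|\le1$ from $|\delta|>1$, we get on $A_j$
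$$
|\Delta|\ge\phi(2)\,\varepsilon_je^{-2j}\tau(\delta),\qquad
\min(|\Delta|,4w)\le2\varepsilon_je^j\tau(\delta). \tag{A.2}
$$
The map $y\mapsto y^2/\sqrt{w+y}$ is increasing on $[0,\infty)$. The first inequality thus shows that the integrand defining $d(g)^2$ is at least $c\,\varepsilon_j^{3/2}e^{-4j}\tau(\delta)^2$ on $A_j$. Hence $d(g)\le\rho$ implies
$$
\int_{A_j}\tau(\delta)^2\,dM\le C\rho^2\varepsilon_j^{-3/2}e^{4j}.
$$
Let us apply Lemma 2 to the restriction of $M$ to $A_j$, and then the second inequality of Eq. (A.2). This gives
$$
\int_{A_j}\min(F,4w)^2\,dM\le C\varepsilon_j^2e^{2j}\cdot\rho^2\varepsilon_j^{-3/2}e^{4j}=C\rho^2e^{6j-j^2/4}.
$$
These bounds are summable in $j$. Adding Eq. (A.1) proves the lemma. ∎

### A.2. Proof of Proposition 1

We write $\mathbb P_f$ for the law of the sample when the curve is $f$, and $\mathrm{TV}$ for the total variation distance.

*Limit curves.* Coupling the failure indicators gives
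$$
\mathrm{TV}(\mathbb P_f,\mathbb P_g)\le k\int|f-g|\,dp. \tag{A.3}
$$
Since the losses are bounded, the worst-case error and width are unchanged if we add to $\mathcal G$ the pointwise limits of its sequences. These limits include the constants in $[0,1]$ and the indicators of open or closed upper half-lines.

They also include, for $t\in(0,1)$, the curve $f_{x,t}$ that equals $0$ to the left of $x$, $t$ at $x$, and $1$ to the right of $x$. It is the limit of the curves $\Phi(\Phi^{-1}(t)+n(\cdot-x))$, all of which equal $t$ at $x$. A valid band therefore satisfies
$$
\mathbb P_{f_{x,t}}\big(L(x)\le t\le U(x)\big)\ge1-r. \tag{A.4}
$$

*Two-point inequality.* For any curves $f_0,f_1$, we have
$$
\|\hat f-f_0\|_\nu^2+\|\hat f-f_1\|_\nu^2\ge\tfrac12\|f_0-f_1\|_\nu^2 .
$$
Integrate this against the minimum of the two laws. For any event $N$ determined by the sample,
$$
\max_{i\in\{0,1\}}\mathbb E_{f_i}\big[\|\hat f-f_i\|_\nu^2\mathbf 1_N\big]\ge\tfrac14\|f_0-f_1\|_\nu^2\,(\mathbb P_{f_0}\wedge\mathbb P_{f_1})(N). \tag{A.5}
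$$
The total mass of $\mathbb P_{f_0}\wedge\mathbb P_{f_1}$ is $1-\mathrm{TV}(\mathbb P_{f_0},\mathbb P_{f_1})$.

*Intervals of small probability.* Let $I$ be an interval. Let $f_0$ and $f_1$ both equal $0$ to its left and $1$ to its right, with $f_0=1$ and $f_1=0$ on $I$. The two laws agree on the event that no IM falls in $I$. Thus Eq. (A.5) gives Eq. (1).

For $x\in I$, the curves $f_0$ and $f_{x,t}$ differ only on $I$. By Eqs. (A.3) and (A.4),
$$
\mathbb P_{f_0}\big(L(x)\le t\le U(x)\big)\ge1-r-kp(I),\qquad t\in(0,1). \tag{A.6}
$$
Suppose that $p(I)\le1/(4k)$. Integrating over $t$ gives $\mathbb E_{f_0}[U(x)-L(x)]\ge1/2$. With Jensen's inequality and Eq. (1), we obtain
$$
\mathcal S_k^r\ge\tfrac14\nu(I),\qquad\mathcal E_k\ge\tfrac3{16}\nu(I).
$$

*Single points.* Let $I=\{x\}$, $n=kp(I)$ and $\gamma=1/(6\sqrt{1+n})$. For $|t-1/2|\le\gamma$, the Kullback–Leibler divergence of $\mathbb P_{f_{x,t}}$ from $\mathbb P_{f_{x,1/2}}$ is at most $4n\gamma^2$. By Pinsker's inequality, their total variation distance is less than $1/4$.

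Equation (A.5) gives $\mathcal E_k\ge\frac3{16}\gamma^2\nu(I)$. Integrating Eq. (A.4) over these values of $t$ gives $\mathbb E_{f_{x,1/2}}[U(x)-L(x)]\ge\gamma$. Hence $\mathcal S_k^r\ge\gamma^2\nu(I)$.

*General intervals.* Let $\omega'$ be the supremum of $\nu(J)/(1+kp(J))$ over single points and intervals with $p(J)\le1/(4k)$. We have shown that both metrics are at least $c\,\omega'$.

An interval $I$ contains at most $1+4kp(I)$ of the points $Q(j/(4k))$, $0<j<4k$. These points split it into at most $3+8kp(I)$ pieces of the two preceding types. Summing over the pieces gives $\nu(I)\le\omega'(3+9kp(I))$. Therefore $\omega_k\le9\omega'$. ∎

### A.3. Proof of Proposition 2

We use two standard results. Let $W_1,\dots,W_k$ be i.i.d., and let $\mathcal H$ be a countable class of functions with $|h|\le H$ for all $h\in\mathcal H$. Set
$$
Z=\sup_{h\in\mathcal H}\Big|\sum_i\big(h(W_i)-\mathbb Eh(W_1)\big)\Big| .
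$$

1. If $\mathcal H$ is a VC-subgraph class, then $\mathbb EZ\le C\sqrt{k\,\mathbb EH(W_1)^2}$, where $C$ depends only on the VC index [16, Theorems 2.6.7 and 2.14.1].
2. If $|h-\mathbb Eh(W_1)|\le b$ and $k\operatorname{Var}h(W_1)\le v$ for all $h\in\mathcal H$, then for $t>0$, Bousquet's inequality [17] gives
$$
\mathbb P\Big(Z>\mathbb EZ+\sqrt{2t(v+2b\,\mathbb EZ)}+bt/3\Big)\le e^{-t}.
$$

*The excess score.* Let $f=f_\theta$, with $w$, $d$ and $F_\rho$ as in Lemma 3. Differentiation gives
$$
\partial_q\mathsf s(z,q)=(q-z)\kappa(q),\qquad\kappa(q)=\tfrac32\big(q^{-1/2}+(1-q)^{-1/2}\big).
$$
The excess score $e_g(x,z)=\mathsf s(z,g(x))-\mathsf s(z,f(x))$ can therefore be written
$$
e_g=B-(z-f)K,\qquad B=\int_f^g(q-f)\kappa(q)\,dq,\qquad K=\int_f^g\kappa(q)\,dq .
$$
Let $\Delta=g-f$. Between $f$ and $g$, we have $\min(q,1-q)\le w+|\Delta|$. Hence $B\ge\frac34\Delta^2/\sqrt{w+|\Delta|}$, and
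$$
k\,\mathbb E e_g\ge\tfrac34\,d(g)^2. \tag{A.7}
$$
Furthermore,
$$
|K|=3|\sqrt g-\sqrt f|+3|\sqrt{1-g}-\sqrt{1-f}|\le6\min\big(1,|\Delta|/\sqrt w\big).
$$
We also have $0\le B\le|\Delta||K|$ and $|e_g|\le|K|\le6$. For $d(g)\le\rho$, it follows that
$$
|e_g|\le H:=6F_\rho\big(1+|z-f|/\sqrt w\big).
$$
Since $\mathbb E[(z-f)^2\mid x]\le w$, Lemma 3 gives
$$
k\,\mathbb EH^2\le144\int F_\rho^2\,dM\le C\rho^2. \tag{A.8}
$$

*Concentration.* By symmetry, $\mathsf s(z,\Phi(y))=\psi((2z-1)y)$, where $\psi=\mathsf s(1,\Phi(\cdot))$ is strictly decreasing. Thus $e_g$ is obtained by applying $\psi$ to an element of a two-dimensional function space and subtracting a fixed function. The class $\{e_g\}$ is therefore VC-subgraph, with a universally bounded index [16, Lemmas 2.6.15 and 2.6.18].

Let $Z_\rho$ be the variable $Z$ for the class $\{e_g:d(g)\le\rho\}$. Result 1 and Eq. (A.8) give $\mathbb EZ_\rho\le C\rho$. We apply result 2 with $b=12$, $v=C\rho^2$ and $t=c\rho^2$, where $c$ is small enough. For a universal $\rho_0$, we obtain
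$$
\mathbb P(Z_\rho\ge\rho^2/8)\le e^{-c\rho^2},\qquad\rho\ge\rho_0. \tag{A.9}
$$
Define
$$
T=\sup_{g\in\mathcal G}\Big\{\tfrac14d(g)^2-\big(\Lambda(g)-\Lambda(f)\big)\Big\}\ge0 .
$$
By Eq. (A.7), the expression in braces is at most $Z_\rho-d(g)^2/2$ whenever $d(g)\le\rho$.

Let $t\ge\rho_0^2$, and suppose that $Z_{2^j\sqrt t}<4^jt/8$ for every $j\ge0$. The expression in braces is then at most $t/8$ when $d(g)^2\le t$. It is negative when $4^{j-1}t<d(g)^2\le4^jt$ for some $j\ge1$. Thus $T\le t/8$. Summing Eq. (A.9) over $j$ and adjusting the constants, we get
$$
\mathbb P(T\ge t)\le Ce^{-ct}\qquad\text{for all }t\ge0. \tag{A.10}
$$

*Coverage and width.* We have $\Lambda(f)-\inf\Lambda\le T$. By Eq. (A.10), $f\in\mathcal C_\lambda$ with probability at least $1-r$ when $\lambda=C_0\log(1/r)$ and $C_0$ is large enough.

For any $\lambda>0$, every $g\in\mathcal C_\lambda$ satisfies $\Lambda(g)-\Lambda(f)<\lambda$. Hence $d(g)^2\le4(T+\lambda)$. Lemma 3 is deterministic and holds for every radius, so it may be applied with $\rho^2=4(T+\lambda)$. This gives
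$$
k\|U_\lambda-L_\lambda\|_p^2\le C(T+\lambda),\qquad k\|\hat f-f\|_p^2\le C(T+1).
$$
The functions $U_\lambda$, $L_\lambda$, $\hat f$ and $f$ are all nondecreasing. Lemma 1 therefore yields, for every $\nu$,
$$
\|U_\lambda-L_\lambda\|_\nu^2\le C(T+\lambda+1)\,\omega_k,\qquad\|\hat f-f\|_\nu^2\le C(T+1)\,\omega_k .
$$
Finally, $\mathbb ET\le C$ by Eq. (A.10). ∎

### A.4. Proof of Proposition 3

In this proof and the next, constants may depend on the fixed quantities in the statement. We denote by $p(a)$ the IM density and set $y_k=-\Phi^{-1}(1/k)$, which tends to infinity.

*Lower bounds.* Fix $\varepsilon\in(0,1)$ and let $I=(0,(1-\varepsilon)m_k]$. Then
$$
kp(I)=\frac{\Phi\big(-y_k+\sigma^{-1}\log(1-\varepsilon)\big)}{\Phi(-y_k)}\longrightarrow0 .
$$
Equation (1) gives $\mathcal E_k\ge(1-\varepsilon-o(1))\,m_k/4$.

For the band, let $r'=r+kp(I)$ and $W=U(a)-L(a)$, with $a\in I$. Integrating Eq. (A.6) over $t$ gives $\mathbb E_{f_0}W\ge1-r'$. Applying it at both $t$ and $1-t$, and letting $t\to0$, gives $\mathbb P_{f_0}(W=1)\ge1-2r'$. Now
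$$
W^2\ge W-\tfrac14+\tfrac14\mathbf 1_{\{W=1\}},
$$
so $\mathbb E_{f_0}W^2\ge1-3r'/2$. We integrate over $a\in I$, let $k\to\infty$, and then let $\varepsilon\to0$.

*Upper bounds.* On $(0,m_k]$, we estimate the curve by $1/2$, which costs at most $m_k/4$. As a band on this range, we use $[0,1]$, $[0,\frac12]$ or $[\frac12,1]$, with respective probabilities $1-2r$, $r$ and $r$. This band is valid, and its expected squared width at each point is $1-3r/2$.

On $(m_k,\infty)$, we use the procedure of Proposition 2. Let $\nu_k$ be the restriction of $\nu$ to this range. The inequality $\phi(y)\ge y\Phi(-y)$ gives
$$
k\,p(m_k)\ge\frac{y_k}{\sigma m_k}. \tag{A.11}
$$
The density is unimodal, so its minimum on $[m_k,A_{\max}]$ is reached at an endpoint. Therefore
$$
\omega_k(p,\nu_k)\le\frac{\sigma m_k}{y_k}+\frac Ck=o(m_k).
$$
This proves both equivalents.

*Nondecreasing curves.* Only the upper bound remains to be proved. We keep the estimate $1/2$ on $(0,m_k]$ and cover $(m_k,A_{\max}]$ by consecutive bins $J$ of length $\varepsilon m_k$. In each bin, we use the observed frequency of failures, or $1/2$ if the bin is empty.

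Let $n_J$ be the number of observations in $J$, and $o_J$ the oscillation of the curve on $J$. At any point of $J$, the mean squared error is at most
$$
o_J^2+\mathbb E\frac1{n_J+1}\le o_J^2+\frac1{kp(J)} .
$$
Since $\sum_Jo_J^2\le1$, the bins contribute at most $\varepsilon m_k+\sum_J(k\inf_Jp)^{-1}$.

The ratio $p(a)/a^2$ is increasing for $a\le e^{\mu-3\sigma^2}$. Hence, for large $k$,
$$
p(a)\ge\min\{p(m_k)(a/m_k)^2,\ c\}\qquad\text{on }[m_k,A_{\max}+1].
$$
With Eq. (A.11), we obtain
$$
\sum_J\frac1{k\inf_Jp}\le\frac{\sigma m_k}{y_k}\sum_{j\ge0}\frac1{(1+j\varepsilon)^2}+\frac C{\varepsilon km_k}=o(m_k),
$$
because $km_k^2\to\infty$. The error is thus at most $(1/4+\varepsilon+o(1))m_k$, for any $\varepsilon>0$. ∎

### A.5. Proof of Proposition 4

Let $s=\sqrt{\sigma^2+\beta^2}$. The probability of a non-failure is $\Phi((\log\alpha-\mu)/s)$. Choose $\alpha_0<\alpha_1$ so that it equals $(\log k)/k$ and $(\log k+\frac12)/k$, respectively. Let $f_0$ and $f_1$ be the corresponding curves. They are ordered, so Eq. (A.3) gives $\mathrm{TV}(\mathbb P_{f_0},\mathbb P_{f_1})\le1/2$.

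As $t\to0$, we have $\phi(\Phi^{-1}(t))\sim t\sqrt{2\log(1/t)}$. It follows that
$$
\log\alpha_0=\mu-(1+o(1))\,s\sqrt{2\log k},\qquad\log(\alpha_1/\alpha_0)\asymp(\log k)^{-3/2}.
$$
Integrating over $a\in[\alpha_0,2\alpha_0]$ then gives
$$
\|f_0-f_1\|_\nu^2\ge c\,\alpha_0(\log k)^{-3}=\exp\big(-(1+o(1))\,s\sqrt{2\log k}\big).
$$

It remains to control the event $N$. Under $f_0$, a non-failure is observed with probability at least $1-1/k$. With probability tending to one, the smallest log-IM exceeds $\mu-\sigma\sqrt{2\log k}$. Above this value, $f_0$ tends uniformly to $1$, since $s>\sigma$. The smallest IM therefore produces a failure with probability tending to one.

Hence $\mathbb P_{f_0}(N)\to1$, and $(\mathbb P_{f_0}\wedge\mathbb P_{f_1})(N)\ge1/2-o(1)$. Equation (A.5) concludes the proof. ∎

### A.6. Proof of Proposition 5

If $p=\nu/\nu(\mathcal A)$, the ratio defining $\omega_k$ equals $\nu(\mathcal A)p(I)/(1+kp(I))$. It is maximal when $p(I)=1$, which gives the first claim.

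Now fix a sequential rule. If $f_n\to f$ pointwise, coupling the two runs bounds their total variation distance by $\sum_i\mathbb E_f|f_n-f|(a_i)$, which tends to zero. Constant curves may therefore still be used in a lower bound.

Take $f_0\equiv1/2$ and $f_1\equiv1/2+\gamma$, with $\gamma=1/(6\sqrt k)$. By the chain rule, the Kullback–Leibler divergence of $\mathbb P_{f_1}$ from $\mathbb P_{f_0}$ is at most $4k\gamma^2=1/9$, whatever the rule. Their total variation distance is thus less than $1/4$. By Eq. (A.5), the worst-case error is at least $\nu(\mathcal A)/(192k)$. ∎

## References

[1] R. P. Kennedy, C. A. Cornell, R. D. Campbell, S. Kaplan, H. F. Perla, Probabilistic seismic safety study of an existing nuclear power plant, *Nucl. Eng. Des.* 59 (1980) 315–338.

[2] M. Shinozuka, M. Q. Feng, J. Lee, T. Naganuma, Statistical analysis of fragility curves, *J. Eng. Mech.* 126 (2000) 1224–1231.

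[3] D. Straub, A. Der Kiureghian, Improved seismic fragility modeling from empirical data, *Struct. Saf.* 30 (2008) 320–336.

[4] A. Van Biesbroeck, C. Gauchy, C. Feau, J. Garnier, Reference prior for Bayesian estimation of seismic fragility curves, *Probab. Eng. Mech.* 76 (2024) 103622.

[5] A. Van Biesbroeck, C. Gauchy, C. Feau, J. Garnier, Robust a posteriori estimation of probit-lognormal seismic fragility curves via sequential design of experiments and constrained reference prior, *Nucl. Eng. Des.* 448 (2026) 114695.

[6] F. Kuchelmeister, S. van de Geer, Finite sample rates for logistic regression with small noise or few samples, *Sankhya A* (2024).

[7] H. Chardon, M. Lerasle, J. Mourtada, Finite-sample performance of the maximum likelihood estimator in logistic regression, arXiv:2411.02137 (2024).

[8] Y. Baraud, J. Chen, Robust estimation of a regression function in exponential families, *J. Stat. Plan. Inference* 233 (2024).

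[9] S. Hanneke, S. Kpotufe, On the value of target data in transfer learning, *NeurIPS* (2019).

[10] J. Ge, S. Tang, J. Fan, C. Ma, C. Jin, Maximum likelihood estimation is all you need for well-specified covariate shift, *ICLR* (2024).

[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[12] J. W. Pratt, Length of confidence intervals, *J. Am. Stat. Assoc.* 56 (1961) 549–567.

[13] A. Basu, I. R. Harris, N. L. Hjort, M. C. Jones, Robust and efficient estimation by minimising a density power divergence, *Biometrika* 85 (1998) 549–559.

[14] K. S. Alexander, Rates of growth and sample moduli for weighted empirical processes indexed by sets, *Probab. Theory Relat. Fields* 75 (1987) 379–423.

[15] E. Giné, V. Koltchinskii, Concentration inequalities and asymptotic results for ratio type empirical processes, *Ann. Probab.* 34 (2006) 1143–1216.

[16] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

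[17] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math.* 334 (2002) 495–500.
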